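# Support Vector Machines with Nearly Minimax Rates for Sparse Bayes Rules in Noiseless Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a support vector machine (SVM) can exploit the sparsity of the Bayes rule. Assume that the design has a bounded density on $[0,1]^d$, with $d\ge2$ fixed. For an explicit radial kernel depending only on the sample size $n$, the risk of the SVM is within a factor $e^{O(\sqrt{\log n})}$ of the best value of $R(f)+N/n$. Here $R$ is the misclassification error, and $f$ ranges over signs of $N$-term dyadic expansions with polynomial coefficients of bounded degree, translated and rotated arbitrarily. Without label noise, this gives the minimax exponent simultaneously for Lecué's exponential classes and for piecewise smooth boundaries of every order $\beta\ge1$. Still without noise, two standard SVMs tuned to $\beta$ reach the minimax rate $n^{-\beta/(\beta+d-1)}$ for smooth boundaries, up to logarithms: the Gaussian one if the density is also bounded below, and the Matérn one if its Sobolev order is at least $\beta+1/2$. We also construct an orthonormal basis whose first $O(N)$ elements reproduce the sign of every $N$-term expansion on the standard grid, outside a set of measure $O(e^{-N})$.

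## 1. Introduction

Fix $d\ge2$ and let $\mathcal X=[0,1)^d$. We observe independent copies $D_n=(X_i,Y_i)_{1\le i\le n}$ of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$ with law $\pi$. The risk of a prediction rule $f$ is $R(f)=\mathbb P(f(X)\ne Y)$. It is minimized by the Bayes rule $f^*=\operatorname{sign}(2\eta-1)$, where $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\operatorname{sign}(0)=1$. We write $d_\pi(f,g)=|R(f)-R(g)|$, and $\lambda_d$ denotes Lebesgue measure.

Lecué (2006) asked for an approximation theory adapted to classification, in which functions with values in $\{-1,1\}$ are approached in $d_\pi$ by parametric functions with the same values. His model is that $f^*$ has a sparse expansion in indicators of dyadic cubes, and his approximants are constant on a regular grid. He left open the choice of the best basis. He also suggested fitting a boundary inside each cell, and adapting to translations and rotations of the grid.

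For real-valued functions, such structure calls for nonlinear methods. Fixed linear spaces approximate sparse functions more slowly than $N$-term expansions do (DeVore, 1998). Linear estimators, including kernel ridge regression, can lose a power of $n$ on spatially inhomogeneous functions (Donoho and Johnstone, 1998) and on functions with jumps along smooth surfaces (Korostelev and Tsybakov, 1993; Imaizumi and Fukumizu, 2022).

Accordingly, fast rates for smooth or sparse decision sets are usually obtained by searching over sets (Mammen and Tsybakov, 1995), over partitions (Scott and Nowak, 2006; Binev et al., 2014) or over deep networks (Kim et al., 2021). We show that a linear space can replace this search for approximating the sign of a function, and that a Hilbert norm can replace it for learning that sign from noiseless labels.

We use three assumptions.

**(A0)** The law of $X$ has a density bounded above by $A$.

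**(A1)** In addition to (A0), this density is bounded below on $\mathcal X$ by $a>0$.

**(NL)** There is no label noise: $Y=f^*(X)$ almost surely.

Assumption (NL) is the case $h=1$ of the strong margin assumption $|2\eta-1|\ge h$. It does not require a gap between the two classes.

The SVM bounds of Steinwart and Scovel (2007) and Hamm and Steinwart (2021) describe the decision boundary through the mass and the noise near it. Under (A1) and (NL), Lipschitz boundaries satisfy such conditions with the same exponents as spheres. These bounds therefore cannot go below $n^{-1/d}$, the rate of a histogram. Other analyses assume that $\eta$ is smooth (Lai et al., 2024) or that the classes are separated (Cabannes and Vigogna, 2022).

The closest work is that of Paccolat, Spigler and Wyart (2020). They argued heuristically that the support vectors gather near the boundary. For a kernel with a cusp of order $\xi\in(0,2)$ and a flat or spherical boundary, they predicted the rate $n^{-(d-1+\xi)/(3d-3+\xi)}$. We know of no earlier proof that an SVM with a Hilbert norm penalty reaches the minimax exponent for boundaries smoother than Lipschitz.

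Our results are the following.

- In one fixed orthonormal basis, linear approximation of signs is as good as $N$-term dyadic approximation of bounded degree. The bound in $d_\pi$ needs only (A0) and allows any noise (Theorem 1).
- Under (A0), one radial SVM with no tuning parameter satisfies a sparsity oracle inequality with a factor $n^{o(1)}$ (Theorem 2). Under (NL), it has the minimax exponent on Lecué's exponential classes and on piecewise smooth boundaries of all orders $\beta\ge1$ (Corollary 1).
- Under (NL), the Gaussian and Matérn SVMs, tuned to $\beta\ge1$, are minimax up to logarithms for smooth boundaries (Theorems 3 and 4). The first needs (A1). The second needs (A0) and a sufficiently smooth kernel.

Section 2 defines the classes of Bayes rules and Section 3 states the results. Section 4 discusses examples and limitations. All proofs are in Section 5.

## 2. Classes of Sparse Prediction Rules

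A dyadic cube of generation $j\ge0$ is a set $2^{-j}(\mathbf k+[0,1)^d)$ with $\mathbf k\in\mathbb Z^d$. Balls $B(x,\rho)$ are closed.

**Definition 1.** For integers $N,r\ge1$, let $\Sigma_{N,r}$ be the set of rules
$$f=\operatorname{sign}\Big(\sum_{Q\in\Lambda}p_Q\mathbf 1_Q\Big),$$
where $\Lambda$ consists of at most $N$ dyadic cubes and the $p_Q$ are polynomials of degree at most $r$. Let $\Sigma^k_{N,r}$ be the set of rules $\Phi(f_1\circ U_1,\dots,f_k\circ U_k)$, where $f_i\in\Sigma_{N,r}$, the $U_i$ are isometries of $\mathbb R^d$, and $\Phi:\{-1,1\}^k\to\{-1,1\}$ is arbitrary.

The cubes may be nested and arbitrarily small, and the coefficients are not bounded. Thus $\Sigma_{N,r}$ contains all dyadic decision trees with $N$ leaves and a polynomial boundary of degree $r$ in each leaf.

We consider two families of models. The first is Lecué's. A rule belongs to $\mathcal F_w$ if the maximal dyadic subcubes of $\mathcal X$ on which it is constant cover $\mathcal X$ up to a null set, and at most $w(j)$ of them have generation $j$. For $0<\alpha<1$, the *exponential class* $\mathcal F_\alpha$ corresponds to
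$$w(j)=2^{dj}\ \text{ if } j\le\lceil\log_2(2^d-1)/(d\alpha)\rceil,\qquad w(j)=2^{d\alpha j}\ \text{ otherwise}.$$

**Definition 2.** Let $\beta\ge1$ and $M\ge1$. The class $\mathcal B_\beta$ consists of the rules $\operatorname{sign}\psi$, where $\psi:\mathbb R^d\to\mathbb R$ satisfies two conditions.

1. Its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$. Those of the last order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.
2. For all $x\in\mathbb R^d$ and $0<t\le\rho\le1$,
$$\lambda_d\big(\{|\psi|\le t\}\cap B(x,\rho)\big)\le Mt\rho^{d-1}.\tag{1}$$

The class $\mathcal B^k_\beta$ consists of the rules $\Phi(f_1,\dots,f_k)$ with $f_i\in\mathcal B_\beta$.

Condition (1) says that $\psi$ crosses zero at a nonvanishing speed. For suitable $M$, half-spaces, balls and regions below Hölder graphs belong to $\mathcal B_\beta$. The class $\mathcal B_\beta^k$ also allows corners, as in polytopes and chessboards.

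To treat both families together, we attach to $\mathcal B_\beta$ and $\mathcal B^k_\beta$ the exponent
$$\alpha=\frac{d-1}{\beta+d-1}.$$

**Proposition 1.** *Let $f$ belong to $\mathcal F_\alpha$, with $r=1$, or to $\mathcal B_\beta$, with $r=\lceil\beta\rceil$. For every $N\ge1$, some $g\in\Sigma_{N,r}$ differs from $f$ on a subset of $\mathcal X$ of measure at most $CN^{1-1/\alpha}$. The same holds for $f\in\mathcal B_\beta^k$, with $g\in\Sigma^k_{N,r}$. The constant $C$ depends only on the class.*

## 3. Rates of Convergence for Linear Classifiers

### 3.1 Approximation by Signs of a Linear Space

**Theorem 1 (Approximation).** *There is an orthonormal basis $(\varphi_i)_{i\ge1}$ of $L^2(\mathcal X)$ with the following property. For every $r\ge1$ there is $C=C(d,r)$ such that, for all $N\ge1$ and $f\in\Sigma_{N,r}$, some $v\in\operatorname{span}(\varphi_i:i\le CN)$ satisfies*
$$\lambda_d\{x\in\mathcal X:\operatorname{sign}v(x)\ne f(x)\}\le Ce^{-N}.$$
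*In particular, $d_\pi(\operatorname{sign}v,f)\le CAe^{-N}$ for every $\pi$ satisfying (A0).*

**Remark 1.** The space does not depend on the positions or the sizes of the $N$ cubes. Signs of an $N$-dimensional space form a class of VC dimension at most $N$. Theorem 1 thus supplies the bias term in the usual bounds for empirical risk minimization under margin assumptions (Massart and Nédélec, 2006).

### 3.2 Estimation by Support Vector Machines

Let $K$ be a positive definite kernel, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. The SVM is $\hat f_n=\operatorname{sign}\hat g$, where $\hat g$ minimizes
$$\frac12\|g\|_K^2+\sum_{i=1}^n\big(1-Y_ig(X_i)\big)_+.\tag{2}$$
Changing the usual regularization parameter amounts to multiplying $K$ by a constant. The *hard-margin* SVM instead minimizes $\|g\|_K$ subject to $Y_ig(X_i)\ge1$ for all $i$.

Throughout, $n\ge3$ and
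$$G_\sigma(x,y)=e^{-|x-y|^2/(2\sigma^2)},\qquad\tau=(\log n)^4.$$
With $L=\lceil2\sqrt{\log_2n}\rceil$, define
$$K_n=\sum_{l=0}^Lw_lG_{\sigma_l},\qquad\sigma_l=2^{-lL},\qquad w_l=\exp\big(4^{L-l+1}\tau\big).\tag{3}$$

**Theorem 2 (Sparsity oracle inequality).** *Assume (A0). For all $r,k\ge1$, the SVM with kernel $K_n$ satisfies*
$$\mathbb E R(\hat f_n)\le Ce^{c\sqrt{\log n}}\ \inf_{N\ge1}\ \inf_{f\in\Sigma^k_{N,r}}\Big(R(f)+\frac Nn\Big),$$
*where $c=c(d)$ and $C=C(d,r,k,A)$.*

**Remark 2.** The kernel does not depend on $N$, $r$, $k$ or $A$. The inequality holds for any noise. However, the factor multiplies the whole risk, so it gives a rate for the excess risk only when $R(f^*)$ is zero or polynomially small.

When the smoothness is the same everywhere along the boundary, standard kernels suffice and the loss is only logarithmic.

**Theorem 3 (Gaussian kernel).** *Assume (A1), (NL) and $f^*\in\mathcal B^k_\beta$ with $\beta\ge1$. The hard-margin SVM with kernel $G_\sigma$, where*
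$$\sigma=\frac1{2\log^2n}\Big(\frac{\log^2n}n\Big)^{1/(\beta+d-1)},$$
*satisfies*
$$\mathbb ER(\hat f_n)\le C(\log n)^{6d+4}\,n^{-\beta/(\beta+d-1)},\qquad C=C(d,\beta,k,M,a,A).$$

For $\xi>0$, the Matérn kernel is
$$\mathrm{Mat}_\xi=\int_0^\infty G_\sigma\,\sigma^{\xi-1}e^{-\sigma^2/2}\,d\sigma.\tag{4}$$
Its Fourier transform is proportional to $(1+|\omega|^2)^{-s}$ with $s=(d+\xi)/2$. Its Hilbert space is therefore the Sobolev space $H^s(\mathbb R^d)$. For $\xi=1$ it is a multiple of the Laplace kernel $e^{-|x-y|}$.

**Theorem 4 (Matérn kernel).** *Assume (A0), (NL) and $f^*\in\mathcal B_\beta$ with $1\le\beta\le s-1/2$. The SVM with kernel $n^{\xi/(\beta+d-1)}\mathrm{Mat}_\xi$ satisfies*
$$\mathbb ER(\hat f_n)\le C(\log n)^{d+5}\,n^{-\beta/(\beta+d-1)},\qquad C=C(d,\beta,\xi,M,A).$$

**Remark 3.** If $d+\xi\ge3$, we may take $\beta=s-1/2$. The exponent is then $(d-1+\xi)/(3d-3+\xi)$, the value predicted by Paccolat, Spigler and Wyart. Theorem 4 establishes it as an upper bound for the soft-margin SVM. We do not treat their hard-margin limit, nor the lower bound for one fixed boundary.

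### 3.3 Lower Bounds

**Theorem 5.** *Let $\mathcal C$ be $\mathcal F_\alpha$, or $\mathcal B_\beta$ with $M\ge M_0(d,\beta)$. There is $c>0$ such that:*

*(i) for every $N$-dimensional space $V$ of measurable functions on $\mathcal X$,*
$$\sup_{f\in\mathcal C}\inf_{v\in V}\lambda_d\{\operatorname{sign}v\ne f\}\ge cN^{1-1/\alpha};$$

*(ii) if $X$ is uniform and (NL) holds, every classifier satisfies $\sup_{f^*\in\mathcal C}\mathbb ER(\hat f_n)\ge cn^{-(1-\alpha)}$.*

Bounds of type (ii) are classical; see Mammen and Tsybakov (1995) and Lecué (2006). We include the short proof for our exact classes.

### 3.4 Rates over the Classes of Section 2

**Corollary 1.** *(i) Over $\mathcal F_\alpha$ and $\mathcal B_\beta$, the signs of $\operatorname{span}(\varphi_1,\dots,\varphi_N)$ approximate every rule up to a set of measure $CN^{1-1/\alpha}$.*

*(ii) Under (A0) and (NL), the SVM with kernel $K_n$ satisfies*
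$$\mathbb ER(\hat f_n)\le Ce^{c\sqrt{\log n}}\times\begin{cases}n^{-(1-\alpha)}&\text{if }f^*\in\mathcal F_\alpha,\\ n^{-\beta/(\beta+d-1)}&\text{if }f^*\in\mathcal B^k_\beta,\end{cases}$$
*for all $0<\alpha<1$, $\beta\ge1$ and $k\ge1$. Here $C$ depends on $A$ and on the class.*

This follows by inserting Proposition 1 into Theorems 1 and 2, with $N=\lceil n^\alpha\rceil$ in (ii). By Theorem 5, the order in (i) and the exponents in (ii) are optimal, for $M\ge M_0$ in the case of smooth boundaries. For comparison, a regular grid with $N$ cells gives the approximation bound $N^{-(1-\alpha)}$ over $\mathcal F_\alpha$.

## 4. Discussion

Lecué contrasts two rules in the square, a disc and a chessboard. Dyadic histograms suit the second and boundary estimators suit the first. On $\mathcal X$, every disc belongs to $\Sigma_{1,2}$, and a dyadic chessboard with $N$ squares belongs to $\Sigma^1_{N,1}$ in any position. Under (A0) and (NL), Theorem 2 gives the rate $n^{-1+o(1)}$ for both, when $N$ is fixed. No aggregation over translations or rotations is needed, because the kernel is radial.

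These results do not contradict the lower bounds for linear estimators. The SVM is not linear in the labels. Moreover, we never ask $\hat g$ to be close to $f^*$. It may be very large away from the boundary, which costs nothing in the hinge loss when the labels are correct.

The source of sparsity is a sign constraint. In the expansion of $\hat g$, the coefficient of $K(\cdot,X_i)$ has the sign of $Y_i$. When we test $\hat g$ against a function whose sign agrees with the labels, no cancellation can occur. Hence the coefficients are small wherever the labels follow a simple pattern, and the fine scales of the kernel are inactive there.

This argument fails under a fixed positive noise level, and we prove no rate for the SVM in that case. The logarithmic powers are not optimized, and the constants depend on $d$. The weights in (3) have $e^{O(\sqrt{\log n})}$ digits, so Theorem 2 shows what a radial kernel can achieve and is not a numerical recommendation. We do not know whether a radial kernel can achieve the same with a polylogarithmic factor.

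## 5. Proofs

Constants $C,c>0$ may change from line to line and depend only on the parameters allowed in the statement being proved. In Theorems 2–4 we may assume that $n$ is large, since $R\le1$.

For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and dominates $|q|$ on $[-1,1]^d$. We use the inequality of Brudnyi and Ganzburg (1973): if $q\ne0$ has degree at most $r$ and $Q$ is a cube, then
$$\lambda_d\{x\in Q:|q(x)|\le t\sup\nolimits_Q|q|\}\le4d\,t^{1/r}\lambda_d(Q).\tag{5}$$

The functions $\psi$ of Definition 2 are Lipschitz. By (1), the set $\{|\psi|\le t\}$ has measure at most $Ct$ inside any fixed bounded set.

**Proof of Proposition 1.** For $f\in\mathcal F_\alpha$, keep the maximal cubes of generation at most $J$. There are at most $C2^{d\alpha J}$ of them, and the others have total measure at most $C2^{-d(1-\alpha)J}$.

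For $f=\operatorname{sign}\psi\in\mathcal B_\beta$, start from $\mathcal X$ and split every cube on which $f$ is not constant, down to generation $J$. Such a cube of generation $j$ lies in $\{|\psi|\le C2^{-j}\}$, so there are at most $C2^{j(d-1)}$ of them. The final partition thus has at most $C2^{J(d-1)}$ cubes. On each of them, use the value of $f$ if it is constant, and a Taylor polynomial of $\psi$ otherwise. Errors occur only in $\{|\psi|\le C2^{-J\beta}\}$.

In both cases, take the largest $J$ compatible with $N$. For $\mathcal B^k_\beta$, approximate each of the $k$ components. ∎

**Proof of Theorem 1.** We map $\mathcal X$ to the line and use polynomials in the new variable. Ordering the points in this way is a familiar device for bounding sign rank (Alon, Frankl and Rödl, 1985). Here the map must also make every dyadic cube look like a single point.

Let $b=2^d$, $\kappa_j=\exp(b^{2j})$, $\delta_1=1$ and $\delta_{j+1}=\delta_j/\kappa_j$. Number the children of each cube from $0$ to $b-1$. Let $\epsilon_j(x)$ be the number of the cube of generation $j$ containing $x$, and put
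$$\zeta(x)=\sum_{j\ge1}\delta_j\epsilon_j(x).$$
List the monomials $x^{\nu_1},x^{\nu_2},\dots$ by increasing degree. Place $x^{\nu_i}\zeta^m$, for $m\ge0$, at position $2^{i-1}(2m+1)$, and orthonormalize this sequence, omitting dependent terms. Since polynomials are dense, we obtain a basis $(\varphi_i)$. It suffices to find $v$ of degree at most $r$ in $x$ and at most $CN$ in $\zeta$.

For a cube $Q\subset\mathcal X$ of generation $j\ge1$, define
$$z_Q=\sum_{i\le j}\delta_i\epsilon_i(Q)-\delta_{j+1},\qquad W_Q=\Big(\frac{\delta_j}{\zeta-z_Q}\Big)^2.$$
If $x\in Q$, then $\delta_{j+1}\le\zeta(x)-z_Q\le2b\delta_{j+1}$. If $x\notin Q$ and $i\le j$ is the first index where the digits differ, then $|\zeta(x)-z_Q|\ge\delta_i-2b\delta_{i+1}\ge\delta_j/2$. Therefore
$$\frac{\kappa_j^2}{4b^2}\le W_Q\le\kappa_j^2\ \text{ on }Q,\qquad W_Q\le4\ \text{ on }\mathcal X\setminus Q.\tag{6}$$

Let $f\in\Sigma_{N,r}$ be given by $\Lambda$ and $(p_Q)$. Let $j_0\ge1$ be the least integer with $b^{j_0}\ge N$. Let $\Lambda'$ consist of all subcubes of $\mathcal X$ of generation $j_0$, together with the subcubes of $\mathcal X$ in $\Lambda$ of later generations. Then $|\Lambda'|\le(b+1)N$.

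For $Q\in\Lambda'$, let $q_Q$ be the sum of the $p_{Q'}$ over $Q'\in\Lambda$ containing $Q$. Replace it by $1$ if it vanishes identically, and normalize it so that $\sup_Q|q_Q|=1$. Then $f(x)=\operatorname{sign}q_Q(x)$, where $Q$ is the smallest cube of $\Lambda'$ containing $x$. If $Q$ has generation $j(Q)$, rescaling gives $|q_Q|\le C2^{rj(Q)}$ on $\mathcal X$. Put
$$F=\sum_{Q\in\Lambda'}2^{-rj(Q)}W_Qq_Q.$$

Fix $x$, and let $Q$ be its smallest cube in $\Lambda'$, of generation $j$. By (6), the term of $Q$ has modulus at least $2^{-rj}\kappa_j^2|q_Q(x)|/(4b^2)$. The other terms total at most
$$CN+\sum_{i<j}\kappa_i^2\le Cb^j+j\kappa_j^{1/2}\le C2^{-rj}\kappa_j.$$
So $\operatorname{sign}F(x)=f(x)$ unless $|q_Q(x)|\le C/\kappa_j$. Since $\kappa_j\ge e^{N^2}$, inequality (5) bounds the measure of the exceptional set by $CNe^{-N^2/r}\le Ce^{-N}$.

Finally, $v=F\prod_{Q\in\Lambda'}(\zeta-z_Q)^2$ has the sign of $F$ and the required degrees. ∎

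**Preliminaries on the SVM.** The optimality conditions for (2) give
$$\hat g=\sum_i\mu_iY_iK(\cdot,X_i),\qquad0\le\mu_i\le1,$$
with $\mu_i=1$ if $Y_i\hat g(X_i)<1$, and $\mu_i=0$ if $Y_i\hat g(X_i)>1$. Hence
$$S:=\sum_i\mu_i=\|\hat g\|_K^2+\sum_i(1-Y_i\hat g(X_i))_+.\tag{7}$$
For every $u$ in the Hilbert space, the reproducing property then yields
$$\sum_i\mu_iY_iu(X_i)=\langle\hat g,u\rangle_K\le\sqrt S\,\|u\|_K.\tag{8}$$
Let $\mathsf m$ be the number of indices with $Y_i\hat g(X_i)<1$. Then $\mathsf m\le S\le n$.

The first lemma converts sparsity of $\hat g$ into a risk bound, by a standard covering argument.

**Lemma 1.** *Fix $T\ge\log n$ and a measurable set $U\subset\mathcal X$. For each integer $0\le j\le T$, fix a kernel $K^{(j)}$ that is a mixture of kernels $G_\sigma$ with $\sigma\ge2^{-j}$, of total mass at most $e^T$. For a dyadic cube $Q\subset\mathcal X$ of generation $j\le T$, put*
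$$g_Q=\sum_{X_i\in Q}\mu_iY_iK^{(j)}(\cdot,X_i).$$
*With probability at least $1-1/n$, every family $\Lambda$ of such cubes with $|\hat g-\sum_{Q\in\Lambda}g_Q|\le1/4$ on $U$ satisfies*
$$\mathbb P\big(X\in U,\ \hat f_n(X)\ne Y\mid D_n\big)\le\frac{C(d)}n\Big(\mathsf m+(|\Lambda|+1)T^{d+1}\Big).$$

*Proof.* We have $G_\sigma(x,y)=\mathbb Ee^{\mathrm i\langle\mathcal N,x-y\rangle/\sigma}$ for a standard Gaussian vector $\mathcal N$. So the derivatives of order $m$ of $K^{(j)}(x,\cdot)$ in any unit direction are bounded by $e^T2^{jm}\sqrt{m!}$.

Expand $K^{(j)}(x,\cdot)$ to order $m-1$ at a corner of $Q$. This puts $g_Q$ within $e^{2T}d^{m/2}/\sqrt{m!}$, in supremum norm, of a deterministic space of dimension at most $m^d$. For $m=\lceil CT\rceil$, this distance is at most $e^{-2T}/16$.

Also $|g_Q|\le e^{2T}$. Take an $e^{-2T}/16$-net of the ball of radius $e^{2T}+1$ in each of these spaces, and let $\mathcal D$ be the union of the nets over all $Q$. Then $\log|\mathcal D|\le CT^{d+1}$, and every $g_Q$ is within $e^{-2T}/8$ of $\mathcal D$.

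After discarding cubes without observations, $|\Lambda|\le n(T+1)\le e^{2T}$. So on $U$, the function $\hat g$ is within $3/8$ of a sum $\tilde g$ of $|\Lambda|$ elements of $\mathcal D$. The set $E=\{(x,y):x\in U,\ y\tilde g(x)\le1/2\}$ contains all errors of $\hat f_n$ in $U$, and it contains at most $\mathsf m$ observations.

For a fixed set $E$ containing $n_E$ observations, $\mathbb Ee^{-n_E}\le e^{-n\pi(E)/2}$. Hence $n\pi(E)\le2n_E+2t$ with probability at least $1-e^{-t}$. Apply this to every sum of $p\ge0$ elements of $\mathcal D$, with $t=p\log|\mathcal D|+(p+1)\log2+\log n$, and take a union bound. ∎

Call $X_i$ *regular at radius $\rho$* if there is a polynomial $P$ with $\deg P\le\tau$ and $|P|_1\le e^\tau$ such that
$$Y_{i'}P\big((X_{i'}-X_i)/\rho\big)\ge1\quad\text{for all }X_{i'}\in B(X_i,\rho).$$

**Lemma 2.** *Let $T\ge\tau$ and $0<w\le e^T$, and suppose that $K-wG_\sigma$ is positive semidefinite. If $X_i$ is regular at radius $\sigma\sqrt T$, then $\mu_i\le2ne^\tau w^{-1/2}$.*

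*Proof.* Put $z=(x-X_i)/\sigma$ and $u(x)=P(z/\sqrt T)e^{-|z|^2/2}$. The functions $z^\nu e^{-|z|^2/2}/\sqrt{\nu!}$ form a feature map for $G_\sigma$. If $c_\nu$ are the coefficients of $P$, it follows that
$$\|u\|_K^2\le w^{-1}\|u\|_{G_\sigma}^2\le w^{-1}\sum_\nu c_\nu^2\,\nu!\,T^{-|\nu|}\le w^{-1}e^{2\tau},$$
because $\nu!\le T^{|\nu|}$.

We have $Y_iu(X_i)\ge1$, and $Y_{i'}u(X_{i'})\ge0$ for the other observations in the ball. Outside the ball,
$$|u|\le e^\tau(|z|/\sqrt T)^\tau e^{-|z|^2/2}\le e^{\tau-T/2},$$
since $t^\tau e^{-t^2/2}$ decreases for $t^2\ge\tau$. Now (8) gives $\mu_i\le\sqrt n\,e^\tau w^{-1/2}+ne^{\tau-T/2}$. ∎

The next lemma produces regular points. Its first step is the construction of Beigel, Reingold and Spielman (1995), which rests on Newman (1964).

**Lemma 3.** *Let $0<\gamma\le1/2$. Consider finitely many points $z$ of the unit ball, at mutual distances at least $\gamma$, with labels $y(z)\in\{-1,1\}$. Let $q_1,\dots,q_k$ be polynomials of degree at most $r$ with $|q_i|_1\le1$, and let $\Phi:\{-1,1\}^k\to\{-1,1\}$. Suppose that all but $m$ of the points satisfy*
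$$\min_i|q_i(z)|\ge\gamma,\qquad y(z)=\Phi(\operatorname{sign}q_1(z),\dots,\operatorname{sign}q_k(z)).$$
*Then some polynomial $P$ satisfies $y(z)P(z)\ge1$ at every point, and*
$$\deg P+\log|P|_1\le C(d,k,r)\big(\log^2(1/\gamma)+m\log(1/\gamma)\big).$$

*Proof.* Let $p=\lceil\log_2(1/\gamma)\rceil$ and $\Theta(t)=\prod_{i=0}^p(t+2^{-i})^{2k}$. For $t\in[\gamma,1]$, some $0\le i\le p$ satisfies $2^{-i}\le t\le2^{1-i}$. Hence
$$0\le\Theta(-t)\le9^{-k}\Theta(t),\qquad\Theta(t)\ge\gamma^{2k(p+1)}.$$
Define
$$P_0=\sum_{e\in\{-1,1\}^k}\Phi(e)\prod_{i=1}^k\Theta(e_iq_i).$$
At a nonexceptional point, the term with $e_i=\operatorname{sign}q_i$ for all $i$ dominates every other term by a factor $9^k$. So $yP_0\ge\frac12\gamma^{2k^2(p+1)}$ there. Both $\deg P_0$ and $\log|P_0|_1$ are at most $Cp$. Rescale $P_0$ so that $yP_0\ge1$ at these points. This settles the case $m=0$.

If the exceptional points are $z_1,\dots,z_m$, consider the polynomial
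$$P(z)=\Big(P_0(z)+\frac{\gamma^2}{2m}\sum_{i=1}^m\frac{y(z_i)}{|z-z_i|^2}\Big)\prod_{i=1}^m|z-z_i|^2.$$
It satisfies $yP\ge\gamma^{2m}/(2m)$ at every point, and each factor $|z-z_i|^2$ has norm $|\cdot|_1$ at most $4d$. A second rescaling completes the proof. ∎

Let $\Omega_0$ be the event that the $X_i$ are at mutual distances at least $n^{-3}$. Under (A0), $\mathbb P(\Omega_0^c)\le C/n$.

**Proof of Theorem 2.** Fix $f\in\Sigma^k_{N,r}$. Put
$$T=\log w_0=4^{L+1}\tau,\qquad\rho_l=\sigma_l\sqrt T,\qquad\kappa=1+\sqrt d.$$
Let $Z_0$ be the set of centres of the moved cubes that define $f$. Let $Z$ be the union of $Z_0$ and the points $X_i$ with $f(X_i)\ne Y_i$. Then
$$\mathbb E|Z|\le kN+nR(f).\tag{9}$$

*Step 1: $f$ is simple away from $Z_0$.* Suppose that $\operatorname{dist}(x,Z_0)>\kappa\rho$. Then every cube in the definition of $f$ that meets $B(x,\rho)$ has side larger than $\rho$.

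In each of the $k$ coordinate systems, take the dyadic grid whose mesh is the least power of two exceeding $\rho$. The ball meets at most $3^d$ cells, which are separated by at most $2d$ hyperplanes. Inside the ball, the corresponding sum $\sum p_Q\mathbf 1_Q$ is a single polynomial on each cell.

Hence, on $B(x,\rho)$, the rule $f$ is a Boolean function of the signs of at most $k(3^d+2d)$ nonzero polynomials of degree at most $r$. These depend only on $f$, $x$ and $\rho$. Write them in the variable $(\cdot-x)/\rho$ and normalize them by $|q|_1=1$.

*Step 2: observations away from $Z$ are regular.* Let $\gamma=n^{-(d+4)r}$. Condition on $X_i$, and suppose that $\operatorname{dist}(X_i,Z_0)>\kappa\rho_l$. By (5) and (A0), a given other observation falls in $B(X_i,\rho_l)$ at a point where one of these polynomials has modulus below $\gamma$ with probability at most $C\rho_l^d\gamma^{1/r}$.

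Since $\rho_l\le n$ and $L+1\le n$, the probability that this occurs for some pair of observations and some $l$ is at most $C/n$. Work outside this event and on $\Omega_0$.

If $\operatorname{dist}(X_i,Z)>\kappa\rho_l$, all labels in $B(X_i,\rho_l)$ agree with $f$. After rescaling, the observations are at mutual distances at least $n^{-4}\ge\gamma$. Apply Lemma 3, with $X_i$ as the only possible exception. Since $C\log^2n\le\tau$, the point $X_i$ is regular at radius $\rho_l$. Lemma 2 gives
$$\operatorname{dist}(X_i,Z)>\kappa\rho_l\quad\Longrightarrow\quad\mu_i\le2ne^\tau w_l^{-1/2}.\tag{10}$$

*Step 3: $\hat g$ is sparse.* In Lemma 1, take $U=\mathcal X$ and $K^{(lL)}=w_lG_{\sigma_l}$, with all other $K^{(j)}$ equal to zero. Let $\Lambda$ consist of $\mathcal X$ and, for each $0\le l<L$, the dyadic subcubes of $\mathcal X$ of side $\sigma_{l+1}$ at distance at most $\kappa\rho_l$ from $Z$. Then
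$$|\Lambda|\le1+CL\,(2^L\sqrt T)^d\,|Z|.$$
Each term of $\hat g-\sum_{Q\in\Lambda}g_Q$ has the form $\mu_iY_iw_{l+1}G_{\sigma_{l+1}}(\cdot,X_i)$, with $X_i$ as in (10). Since $w_l^{1/2}=w_{l+1}^2$ and $w_{l+1}\ge e^{4\tau}$,
$$\Big|\hat g-\sum_{Q\in\Lambda}g_Q\Big|\le2Ln^2e^{-3\tau}\le\frac14.$$

*Step 4: conclusion.* For $l=L$, the bound in (10) is $2ne^{-\tau}<1$. So every observation counted by $\mathsf m$ lies within $\kappa\rho_L$ of $Z$. Moreover $2\kappa\rho_L\le2\kappa\sqrt T\,n^{-4}<n^{-3}$, so $\mathsf m\le|Z|$.

Lemma 1 and (9) now give
$$\mathbb ER(\hat f_n)\le CL\,2^{dL}\,T^{3d/2+1}\Big(R(f)+\frac Nn\Big).$$
Finally, $L2^{dL}T^{3d/2+1}\le e^{c(d)\sqrt{\log n}}$. ∎

**Proof of Theorem 3.** Write $f^*=\Phi(\operatorname{sign}\psi_1,\dots,\operatorname{sign}\psi_k)$ and $\Psi=\min_p|\psi_p|$. Put $T=4\tau$ and
$$\rho=\sigma\sqrt T=(\log^2n/n)^{1/(\beta+d-1)}.$$
Let $\hat g$ minimize (2) for $K=e^TG_\sigma$.

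*Step 1: all observations are regular.* On $B(X_i,\rho)$, each $\psi_p$ differs from its Taylor polynomial at $X_i$ by at most $C_1\rho^\beta$. In the variable $(\cdot-X_i)/\rho$, these polynomials have bounded norms $|\cdot|_1$. Outside the layer $E=\{\Psi\le2C_1\rho^\beta\}$, they have the same signs as the $\psi_p$, and their moduli are at least $C_1\rho^\beta\ge C_1/n$.

Given $X_i$, the number of other observations in $E\cap B(X_i,\rho)$ is binomial. By (1), its mean is at most $Cn\rho^{\beta+d-1}=C\log^2n$. By Chernoff's bound, all these numbers are at most $C'\log^2n$ with probability at least $1-1/n$.

On this event and $\Omega_0$, Lemma 3 applies with $\gamma=n^{-3}$ and $m\le1+C'\log^2n$. Since $C\log^3n\le\tau$, every $X_i$ is regular at radius $\rho$. Lemma 2 gives $\mu_i\le2ne^{-\tau}<1$, so $\mathsf m=0$. A minimizer of (2) with zero hinge loss is the hard-margin solution. We work on this event from now on.

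*Step 2: away from the boundary.* Let $C_2$ be a Lipschitz constant of the $\psi_p$, and let $U=\{x\in\mathcal X:\Psi(x)\le4C_2\rho\}$. If $x\in\mathcal X\setminus U$, then $f^*$ is constant on $B(x,4\rho)$, say equal to $1$.

Suppose that some $X_i$ lies in $B(x,\rho)$. Since $\hat g(X_i)\ge1$, there is $i'$ with $Y_{i'}=1$ and
$$\mu_{i'}K(X_i,X_{i'})\ge1/n\ge e^{-T}.$$
This forces $|X_i-X_{i'}|\le2\rho$, and therefore $|x-X_{i'}|^2\le|X_i-X_{i'}|^2+5\rho^2$. It follows that $\mu_{i'}K(x,X_{i'})\ge e^{-7T/2}$.

The negative terms of $\hat g(x)$ come from points at distance more than $4\rho$, and total at most $ne^Te^{-8T}\le e^{-6T}$. Hence $\hat g(x)>0$. By (A1), the ball $B(x,\rho)$ contains no observation with probability at most $e^{-cn\rho^d}\le e^{-c\log^2n}$. So $\mathcal X\setminus U$ contributes at most $C/n$ to the expected risk.

*Step 3: near the boundary.* Choose $j$ with $2^{-j}\le\sigma<2^{1-j}$. In Lemma 1, take $K^{(j)}=K$ and the other kernels zero. Let $\Lambda$ consist of the subcubes of $\mathcal X$ of generation $j$ within distance $4\rho$ of $U$. The omitted terms total at most $e^{-6T}$ on $U$.

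The cubes of $\Lambda$ lie in $\{\Psi\le C\rho\}$, so $|\Lambda|\le C\rho\sigma^{-d}=CT^{d/2}\rho^{1-d}$. Consequently
$$\mathbb ER(\hat f_n)\le CT^{3d/2+1}\rho^{1-d}/n\le C(\log n)^{6d+4}n^{-\beta/(\beta+d-1)}.\qquad∎$$

**Proof of Theorem 4.** Write $f^*=\operatorname{sign}\psi$ and $\rho=n^{-1/(\beta+d-1)}$. Then $n\rho^\beta=\rho^{1-d}$, $K=\rho^{-\xi}\mathrm{Mat}_\xi$ and $\|u\|_K^2=c\rho^\xi\|u\|_{H^s}^2$.

We use the following estimate twice. Let $0<t\le1$, and let $u$ be smooth and supported in $[-1,2]^d$. Suppose that, for every $\nu$, $|\partial^\nu u|\le C_\nu t^{-|\nu|}$ on a set of measure at most $Ct$, and $|\partial^\nu u|\le C_\nu$ elsewhere. Then
$$\|u\|_{H^s}\le Ct^{1/2-s}.\tag{11}$$
This is immediate for integer orders at least $1$, and follows for $s>1$ by interpolation. Fix a smooth cutoff $\chi_0$, supported in $[-1,2]^d$ and equal to $1$ on $\mathcal X$.

*Step 1: the total mass $S$.* Let $\psi^{(j)}$ be the mollification of $\psi$ at scale $2^{-j}$ by a smooth, compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Taylor's formula gives
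$$|\psi^{(j)}-\psi|\le C2^{-j\beta},\qquad|\partial^\nu(\psi^{(j)}-\psi^{(j-1)})|\le C_\nu2^{j(|\nu|-\beta)}.$$
Let $\kappa$ be a large constant. For $j\ge1$, choose a smooth $\chi_j$ with values in $[0,1]$ and $|\partial^\nu\chi_j|\le C_\nu2^{j|\nu|}$. We require it to equal $1$ on $\mathcal X\cap\{|\psi|\le\kappa2^{-j}\}$ and to vanish at distance more than $2^{-j}$ from that set. Its support has measure at most $C2^{-j}$.

With $2^{-J}\le\rho<2^{1-J}$, put
$$g_0=\rho^{-\beta}\Big(\chi_0\psi^{(0)}+\sum_{j=1}^J\chi_j\,(\psi^{(j)}-\psi^{(j-1)})\Big).$$
By (11) and $\beta\le s-1/2$,
$$\|g_0\|_{H^s}\le C\rho^{-\beta}\sum_{j=0}^J2^{j(s-1/2-\beta)}\le C\rho^{1/2-s}\log n.$$
Thus $\|g_0\|_K^2\le C\rho^{1-d}\log^2n$.

On $\mathcal X$, the difference $\rho^\beta g_0-\psi^{(J)}$ involves only the indices $j$ with $2^{-j}<|\psi|/\kappa$. Since $\beta\ge1$, its modulus is at most $|\psi|/2$ when $\kappa$ is large. Hence $f^*g_0\ge\rho^{-\beta}|\psi|/2-C$. The hinge loss of $g_0$ is therefore bounded, and it vanishes outside $\{|\psi|\le C\rho^\beta\}$.

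By (7), $S$ is at most twice the value of (2) at $g_0$. So
$$\mathbb ES\le C\rho^{1-d}\log^2n.\tag{12}$$

*Step 2: the mass away from the boundary.* Let $0<t\le1$. Mollifying the Lipschitz function $\psi$ at scale $ct$ gives $\tilde\psi$ with $|\tilde\psi-\psi|\le t/4$ and $|\partial^\nu\tilde\psi|\le C_\nu t^{1-|\nu|}$ for $|\nu|\ge1$.

Let $\theta$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,\infty)$. The function $u=\chi_0\,\theta(\tilde\psi/t)$ satisfies (11). On $\mathcal X$ we have $f^*u\ge0$, and $f^*u=1$ where $|\psi|\ge t$. By (8),
$$\sum_{|\psi(X_i)|\ge t}\mu_i\le C\sqrt S\,\rho^{\xi/2}t^{1/2-s}=C\sqrt{S\rho^{1-d}}\,(\rho/t)^{s-1/2}.\tag{13}$$

*Step 3: discarding light cubes.* Use (4) to write $K=\sum_{j\ge0}K^{(j)}$. Here $K^{(0)}$ collects the bandwidths $\sigma\ge1$, and $K^{(j)}$ those in $[2^{-j},2^{1-j})$ for $j\ge1$. The mass of $K^{(j)}$ is at most $C(2^{-j}/\rho)^\xi$. Take $T=C_3\log n$, with $C_3$ so large that all masses are at most $e^T$ and the generations $j>T$ contribute at most $1/8$ to $\hat g$.

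Call a dyadic cube $Q\subset\mathcal X$ of side $\delta=2^{-j}$, with $j\le T$, *heavy* if
$$(\delta/\rho)^\xi\sum_{X_i\in Q}\mu_i>c_0/T.$$
For $j\ge1$, the other cubes of generation $j$ contribute to $\hat g(x)$ at most
$$\frac{Cc_0}T\sum_Qe^{-\operatorname{dist}(x,Q)^2/(8\delta^2)}\le\frac{C'c_0}T.$$
The last bound also holds for $j=0$, where there is only one cube. For small $c_0$, the family $\Lambda$ of heavy cubes therefore satisfies the hypothesis of Lemma 1, with $U=\mathcal X$.

*Step 4: counting heavy cubes.* If $\delta\le\rho$, there are at most $CTS$ heavy cubes of side $\delta$.

If $\delta>\rho$, put $t=\rho(\delta/\rho)^d$, so that $t\ge\delta$ and $t\delta^{-d}=\rho^{1-d}$. When $t\ge1$, there are at most $\rho^{1-d}$ cubes of side $\delta$ in all. When $t<1$, the cubes meeting $\{|\psi|<t\}$ lie in $\{|\psi|\le Ct\}$, so their number is at most $C\rho^{1-d}$. By (13), the number of other heavy cubes is at most
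$$CT\sqrt{S\rho^{1-d}}\,(\delta/\rho)^{\xi-d(s-1/2)}.$$
The exponent is negative, because $d\ge2$ gives $d(s-1/2)\ge2s-1>\xi$.

Summing over the generations, $|\Lambda|\le CT^2(S+\rho^{1-d})$. Lemma 1, the bound $\mathsf m\le S$ and (12) give $\mathbb ER(\hat f_n)\le C(\log n)^{d+5}\rho^{1-d}/n$. ∎

**Proof of Theorem 5.** We first find $m$ disjoint sets of a common measure $\omega$, with $m\asymp\omega^{-\alpha}$, such that $\mathcal C$ contains all $2^m$ rules that are constant on each set and equal to a fixed rule elsewhere. The available values of $\omega$ will tend to zero with bounded consecutive ratios.

For $\mathcal F_\alpha$, let $J$ be large and $p=\lfloor\alpha J\rfloor$. Take the $2^{dp}$ subcubes of generation $J$ of one cube of generation $J-p$, and give the rule the value $1$ elsewhere. The number of maximal cubes of generation $j$ is at most $2^d-1$ for $1\le j<J-p$, and at most $2^d$ for $j=J-p$. For $J-p<j\le J$ it is at most $2^{d(j-J+p)}\le2^{d\alpha j}$. So all these rules belong to $\mathcal F_\alpha$.

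For $\mathcal B_\beta$, write $x=(x',x_d)$. Fix a nonzero smooth function $\phi$ with values in $[0,1/4]$ and support in $(0,1)^{d-1}$. For integers $p\ge1$, consider
$$\psi(x)=\tanh(x_d-\tfrac12)-p^{-\beta}\sum_{\mathbf k\in\{0,\dots,p-1\}^{d-1}}e_{\mathbf k}\,\phi(px'-\mathbf k),\qquad e_{\mathbf k}\in\{0,1\}.$$
These functions have uniformly bounded Hölder norms. They increase in $x_d$, at a speed bounded below on $\{|\psi|\le1/2\}$, so they satisfy (1). Here $m=p^{d-1}$ and $\omega\asymp p^{-(\beta+d-1)}$.

(i) Choose $64N\le m\le CN$, and draw one uniform point in each set. The sets $\{v\ge0\}$, for $v\in V$, have VC dimension at most $N$. By Sauer's lemma, they produce at most $(em/N)^N$ sign patterns on these points. By Hoeffding's inequality, independent uniform signs fall within Hamming distance $m/4$ of one of these patterns with probability at most $(em/N)^Ne^{-m/8}\le1/2$. The expected distance to the nearest pattern is thus at least $m/8$.

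For fixed $f$ and $v$, the measure of $\{\operatorname{sign}v\ne f\}$ is at least $\omega$ times the expected number of disagreements at the drawn points. Minimizing over $v$ and averaging over the $2^m$ rules gives the lower bound $m\omega/8\ge cN^{1-1/\alpha}$.

(ii) Choose $c/n\le\omega\le1/(2n)$, and draw the signs independently and uniformly. With probability at least $1/2$, a given set contains no observation, and its sign is then independent of the data. The average risk of any classifier is therefore at least $m\omega/4\ge cn^{-(1-\alpha)}$. ∎

## References

Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *Proc. FOCS*.

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. *J. Comput. System Sci.* 50.

Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2014). Classification algorithms using adaptive partitioning. *Ann. Statist.* 42.

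Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Cabannes, V. and Vigogna, S. (2022). A case of exponential convergence rates for SVM. arXiv:2205.10055.

DeVore, R. (1998). Nonlinear approximation. *Acta Numer.* 7.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.* 23.

Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.

Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.

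Lai, J., Li, Z., Huang, D. and Lin, Q. (2024). The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148.

Lecué, G. (2006). Classification with minimax fast rates for classes of Bayes rules with sparse representation. arXiv:math/0607439.

Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* 23.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Paccolat, J., Spigler, S. and Wyart, M. (2020). How isotropic kernels perform on simple invariants. arXiv:2006.09754.

Scott, C. and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35.
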